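# Polynomials on Multi-level Quantization Errors: Batched Point-to-Hyperplane Search Beyond Partition Trees for Integer Incidences, Short Codes and Smoothed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-to-hyperplane nearest neighbor search (P2HNNS) contains Hopcroft's problem, which asks whether any of $n$ points in $\mathbb R^d$ lies on any of $n$ hyperplanes. Since the early 1990s, the standard time bound for both problems has had exponent $2-2/(d+1)$. We give a randomized algorithm for Hopcroft's problem on integer inputs with exponent $2-\gamma$, where $\gamma=\Omega(1/(\sqrt d\log d))$, up to a factor polynomial in $d$, $\log n$ and the bit length. This is a polynomial improvement in every sufficiently large fixed dimension.

The same method answers $n$ P2HNNS queries on arbitrary points of the unit ball, in the same time and with additive error $O(n^{-3\gamma})$. The answers are exact unless a very thin slab holds many points, and a small random perturbation of the data makes this unlikely. For additive quantization codes with $O(\log n)$ sub-codebooks of constant size, we obtain exact answers in truly subquadratic time on every dataset, whatever the dimension. All results concern batches of queries. The main tool is a low-degree polynomial in the quantization errors of the query, taken at many levels.

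## 1 INTRODUCTION

P2HNNS arises in pool-based active learning, where the examples closest to a decision boundary are selected for labeling [16]. Given a dataset $\mathcal D$ of $n$ points in $\mathbb R^d$ and a hyperplane $H=\{x:\langle x,q\rangle=b\}$, the top-$k$ version asks for $k$ points with the smallest values of

$$\mathrm{dist}_H(x)=|\langle x,q\rangle-b|/\|q\|. \tag{1}$$

Lu, Ishikawa and Xiao [18] proposed MQH, which quantizes each point in several levels and hashes the quantization errors. MQH can find each true neighbor with a prescribed probability, but its time bound is linear in $n$. Partition trees give polynomial savings for exact search, but over a batch of $n$ queries they save only a factor of about $n^{2/(d+1)}$. No larger saving was known to us even for deciding whether the nearest distance is zero, which every multiplicative approximation must do.

This paper asks whether quantization errors can improve that exponent. The answer is yes, for two reasons.

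First, it helps to quantize the *query*. If a point is encoded by a binary vector, then integer parts of the query coefficients do not affect the inner product modulo 1. Only the quantization errors matter. Under unbiased rounding, $M$ such errors add up to about $\sqrt M$. A periodic function of the inner product is therefore close to a polynomial of degree about $\sqrt M$, however large the coefficients are.

Second, averaging these polynomials over many levels gives a filter with no false negatives. Such filters can be summed over groups of points and evaluated for all queries by one matrix product.

We consider $m$ hyperplanes with $2\le m\le n$ and $d\ge2$. Hyperplanes have $L$-bit integer coefficients, and logarithms are binary. The notation $O^*(\cdot)$ hides a fixed polynomial in $d$, $L$, $\log n$ and the code parameters $M,K,B$ of Table 1. Put

$$\gamma_d=\frac1{10^4\sqrt d\,\log d},\qquad \gamma_{c,K}=\frac1{120^4\,c\log^2(cK)}.$$

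Our contributions are as follows.

(1) **Integer incidences (Theorem 1).** For arbitrary $L$-bit integer points, we decide for each hyperplane whether it contains a point. The total expected time is $O^*(nm^{1-\gamma_d})$.

(2) **Short codes (Theorem 2).** Suppose that each point is a sum of $M\le c\log m$ integer sub-codewords, taken from sub-codebooks of size $K$. We solve P2HNNS exactly in expected time $O^*(nm^{1-\gamma_{c,K}})$. The exponent depends on neither $d$ nor $L$.

(3) **Points in the unit ball (Theorem 3).** Let $s=\lfloor m^{\gamma_d}\rfloor$. We solve P2HNNS with additive error $s^{-3}$ in expected time $O^*(nm/s)$. An answer is certified exact whenever no slab of width $s^{-3}$ parallel to the query holds more than $n/(8s^2)$ points. This yields an exact algorithm for smoothed data.

These guarantees hold on every run, and only the running times are random. The results are asymptotic, and the constants are not optimized. We do not improve the worst-case exponent of exact P2HNNS for points of unrestricted precision, or the cost of a single query.

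Sec. 2 reviews earlier work. Sec. 3 constructs the filter, and Sec. 4 evaluates it in batches. Sec. 5 proves the theorems and discusses their scope.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $n,\ m$ | Numbers of points and hyperplanes |
| $d,\ L$ | Dimension and bit length |
| $M$ | Number of sub-codebooks, or a bound on the ones in a binary code |
| $K,\ B$ | Size of a sub-codebook and length of a binary code |
| $s$ | Size of a group, which is also the factor saved |
| $P$ | Modulus and number of levels |
| $h,\ R$ | Degree of the filter and a bound on its number of monomials |

## 2 RELATED WORK

### 2.1 P2HNNS and Hopcroft's Problem

Hyperplane hashing began with Jain, Vijayanarasimhan and Grauman [16]. Later schemes include distance-sensitive hashing [7], NH and FH [15], and MQH [18]. Their sublinear bounds, where available, need a substantial gap between near and far distances.

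Cuttings and partition trees need no gap. In fixed dimension they answer $n$ incidence or slab queries in time $n^{2-2/(d+1)+o(1)}$ [10, 19]. Chan and Zheng [8] removed the lower-order factor for Hopcroft's problem. These algorithms also accept real inputs.

Lower bounds are known for semigroup range searching [9] and for partitioning algorithms [14]. Our algorithm uses modular arithmetic and subtraction, so it lies outside both models. Williams [24] and Chen [11] reduced Orthogonal Vectors to Hopcroft's problem in slowly growing dimension. A bound $O^*(n^{2-\epsilon})$ with $\epsilon$ independent of $d$ would therefore carry over to that problem.

### 2.2 The Polynomial Method

The idea of summing low-degree polynomials over groups and evaluating them by rectangular matrix multiplication comes from Williams [23] and from Abboud, Williams and Yu [1].

The closest work to ours is that of Alman and Williams [5]. They gave probabilistic polynomials of degree $O(\sqrt{M\log s})$ and error $1/s$ for majority on $M$ bits. From these they obtained batched Hamming nearest neighbors in dimension $c\log n$ with exponent $2-1/O(c\log^2c)$. Alman, Chan and Williams [3] improved the saving to about $1/\sqrt c$. Both constructions concern unit weights.

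Srinivasan [22] treated arbitrary weights, with additional logarithmic factors in the degree. Such factors would destroy a constant saving in our exponent. Our filter has degree $O(\sqrt{M\log s})$ for arbitrary weights modulo a number polynomial in $s$. It is related to the non-rigidity of Hadamard, Fourier and Kronecker matrices [2, 6, 13].

We also use randomized rounding [21], fingerprinting by a random prime [17], and the reduction of an interval test to a few equality tests [20]. Recent work has given faster algorithms for hypercliques and Max-$k$-SAT [4]. We do not use it, and we know of no bound for Hopcroft's problem derived from it.

We rely on the following result, in the form given in [3, Lemma 2.1].

**Fact 1 (Coppersmith [12]).** *Over any field, an $N\times N^{0.172}$ matrix and an $N^{0.172}\times N$ matrix can be multiplied with $N^2\,\mathrm{polylog}\,N$ arithmetic operations.*

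By Chinese remaindering, the same bound holds for integer matrices, up to a factor polynomial in the bit length.

## 3 RANDOM ROUNDING OF QUERY COEFFICIENTS

Fix integers $s\ge4$, $M\ge\log s$ and $2\le P\le s^3$. Let $h$ be the least multiple of 4 satisfying

$$h\ge80\sqrt{(M+1)\log s}. \tag{2}$$

A *binary code* is a vector $y\in\{0,1\}^B$ with at most $M$ ones. Let $f(y)=a_0+\sum_i a_iy_i$ have integer coefficients. Our aim is a polynomial of degree $h$ that detects whether $P$ divides $f(y)$.

For a real number $\theta$, let $\hat\theta$ equal $\lfloor\theta\rfloor+1$ with probability $\theta-\lfloor\theta\rfloor$, and $\lfloor\theta\rfloor$ otherwise. Write $r(\theta)=\theta-\hat\theta$ for the quantization error. For each *level* $t\in\{0,\dots,P-1\}$, use independent roundings to define

$$r_t(y)=r(ta_0/P)+\sum_{i=1}^B y_i\,r(ta_i/P). \tag{3}$$

**Lemma 1.** *For every binary code $y$, the number $r_t(y)-tf(y)/P$ is an integer. Moreover, with probability at least $1-2s^{-5}$, we have $|r_t(y)|\le h/40$ at all levels.*

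*Proof.* The first claim holds because every $\hat\theta$ and every $y_i$ is an integer.

The sum (3) has at most $M+1$ active terms. They are independent, have mean zero, and each ranges over an interval of length 1. Hoeffding's inequality and (2) give

$$\Pr[|r_t(y)|>h/40]\le2\exp\Big(-\frac{h^2}{800(M+1)}\Big)\le2s^{-8}.$$

A union bound over the $P\le s^3$ levels completes the proof. □

We next replace the cosine by a polynomial that never falls below it.

**Lemma 2.** *In time polynomial in $h$, one can compute a polynomial $g$ of degree at most $h$, with dyadic rational coefficients of $O(h\log h)$ bits, such that*

*(a) $g(u)\ge\cos2\pi u$ for all real $u$;*

*(b) $g(u)\le\cos2\pi u+3\cdot2^{-h}$ for $|u|\le h/40$.*

*Proof.* Let $g_0(u)=\sum_{j=0}^{h/2}(-1)^j(2\pi u)^{2j}/(2j)!$. Since 4 divides $h$, Taylor's theorem gives

$$g_0(u)-\cos2\pi u=(1-\cos\xi)\frac{(2\pi u)^h}{h!}$$

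for some real $\xi$. This is nonnegative. For $|u|\le h/40$, it is at most $2(\pi e/20)^h\le2\cdot2^{-h}$.

Obtain $g$ by increasing each coefficient of $g_0$, by at most $2^{-h}h^{-h-1}$, to a dyadic rational. Only even powers occur, so (a) is preserved. On $|u|\le h/40$, the total increase is at most $2^{-h}$. □

The *filter* of $f$ is the random polynomial

$$F_f(y)=\frac1P\sum_{t=0}^{P-1}g(r_t(y)). \tag{4}$$

**Lemma 3.** *Let $y$ be a binary code. Put $I=1$ if $P$ divides $f(y)$, and $I=0$ otherwise. Then $F_f(y)\ge I$ always. With probability at least $1-2s^{-5}$, we also have $F_f(y)\le I+3\cdot2^{-h}$.*

*Proof.* By the first claim of Lemma 1,

$$\frac1P\sum_t\cos2\pi r_t(y)=\frac1P\sum_t\cos\frac{2\pi tf(y)}P=I.$$

Lemma 2(a) gives the lower bound. Lemma 2(b) and the second claim of Lemma 1 give the upper bound. □

**A toy example.** Take $f(y)=-1+3y_1+5y_2+6y_3$, $P=7$ and $t=2$. The scaled coefficients are $-\frac27,\frac67,\frac{10}7,\frac{12}7$. One possible rounding leaves the errors $-\frac27,-\frac17,\frac37,-\frac27$.

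The code $(1,1,0)$ has $f=7$ and $r_2=0$, so its cosine is 1, as it is at every level. The code $(1,0,1)$ has $f=8$ and $r_2=-\frac57$. Its cosines over the seven levels cancel.

## 4 BATCH EVALUATION ON MULTI-LEVEL QUANTIZATION ERRORS

On binary vectors, a filter can be written with at most $R=\binom{B+h}{h}$ multilinear monomials. We call $(s,M,B)$ *admissible* if

$$4\le s\le m^{0.1},\qquad M\ge\log s,\qquad R\le m^{0.1}.$$

**Lemma 4.** *Let $s\ge4$ and $M\ge\log s$. The triple $(s,M,B)$ is admissible in each of the following cases.*

*(a) $M\le6d\log s$, $B\le2M$ and $s\le m^{\gamma_d}$.*

*(b) $M\le c\log m$, $B\le KM$ and $s\le m^{\gamma_{c,K}}$, where $c\ge1$ and $K\ge2$.*

*Proof.* Only the bound on $R$ needs checking. We use $R\le(e(1+B/h))^h$, whose right-hand side increases with $B$ and $h$.

In case (a), $M+1\le12d\log s$, so $h\le280\sqrt d\log s$. Also $B\le12d\log s$. Hence

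$$\log R\le280\sqrt d\,\log s\cdot\log(2e\sqrt d)\le840\sqrt d\,\log d\,\log s\le0.1\log m.$$

In case (b), $M+1\le2c\log m$. Hence $h\le120\sqrt{c\gamma_{c,K}}\log m=\lambda\log m$, where $\lambda=1/(120\log(cK))$. Since $1+cK/\lambda\le121(cK)^2$, we obtain

$$\log R\le\lambda\log m\cdot\big(8.4+2\log(cK)\big)\le0.1\log m.$$

This proves both cases. □

Split the dataset into $\lceil n/s\rceil$ groups of at most $s$ points. For a group $G$ and an affine form $f$, let $Z_P(G,f)$ count the codes $y$ in $G$ for which $P$ divides $f(y)$.

> **Algorithm 1: Filtering the groups**
>
> **Input:** $n$ binary codes, $m$ affine forms modulo $P$, and the groups.
>
> 1. For each form $f$, sample $F_f$ and expand it in multilinear monomials.
> 2. For each group $G$ and each monomial of degree at most $h$, sum the monomial over $G$.
> 3. Multiply the two resulting matrices.
> 4. Return $V(G,f)=\lfloor\sum_{y\in G}F_f(y)\rfloor$ for all $G$ and $f$.

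**Lemma 5.** *If $(s,M,B)$ is admissible, Algorithm 1 runs in expected time $O^*(nm/s)$. For each $G$ and $f$, we always have $V(G,f)\ge Z_P(G,f)$. Equality holds with probability at least $1-1/s$.*

*Proof.* Summing the lower bound of Lemma 3 over $G$ gives the inequality. With probability at least $1-2s^{-4}\ge1-1/s$, the upper bound of that lemma holds throughout $G$. The sum then exceeds $Z_P(G,f)$ by at most $3s2^{-h}<1$, because $h\ge80\log s$. This gives equality.

All arithmetic is exact. The filter coefficients have a common denominator equal to $P^{h+1}$ times a power of two, and all numbers have $O^*(1)$ bits.

Horner's rule expands one polynomial $g(r_t(y))$ in $O(hBR)$ operations. Step 1 therefore takes time $O^*(mPR)=O^*(m^{1.4})$. Step 2 takes time $O^*(nR)=O^*(nm^{0.1})$. Both bounds are $O^*(nm/s)$.

Step 3 multiplies matrices of dimensions $\lceil n/s\rceil\times R$ and $R\times m$. Let $N=\lceil m^{0.9}\rceil$. Then $N\le m$, $N\le\lceil n/s\rceil$ and $R\le N^{0.172}$. Cut the output into $O(nm/(sN^2))$ tiles of size $N\times N$, and apply Fact 1 to each tile. □

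We now pass from divisibility to equality. Let $f_1,\dots,f_m$ be integer-valued functions on $\mathcal D$. We call them *$(M,B)$-linear* if the following conditions hold.

- Each value is computable in time $O^*(1)$ and has absolute value at most $2^\Lambda$, where $1\le\Lambda=O^*(1)$.
- For every prime $P\le s^3$, there are binary codes $y_P(x)$ and affine forms $f_{j,P}$ with $f_j(x)\equiv f_{j,P}(y_P(x))\pmod P$. Each code and each form is computable in time $O^*(1)$.

The codes may depend on $P$. This freedom is what makes Theorem 1 hold for integers of any length.

> **Algorithm 2: Reporting zeros**
>
> **Input:** $(M,B)$-linear functions $f_1,\dots,f_m$ and an integer $k$.
>
> 1. If $s<9\Lambda^2$, evaluate every function at every point and return the answer.
> 2. Choose $P$ uniformly among the primes not exceeding $s^3$.
> 3. Run Algorithm 1 on the codes $y_P(x)$ and the forms $f_{j,P}$.
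> 4. For each $j$, scan the groups with $V(G,f_{j,P})\ge1$, evaluating $f_j$ exactly. Stop when $k$ zeros are found or no such group remains.

**Lemma 6.** *Let $(s,M,B)$ be admissible and $k\le n/s^2$. For each $j$, Algorithm 2 returns $k$ zeros of $f_j$, or all its zeros if there are fewer than $k$. Its expected time is $O^*(nm/s)$. Within the same time bound, the zeros of all the $f_j$ can be counted with success probability at least $1-1/n$.*

*Proof.* If step 1 applies, then $s=O^*(1)$ and the claims are immediate. Assume that $s\ge9\Lambda^2$.

The number of primes up to $s^3$ is at least $s^3/(3\ln s)\ge\Lambda s^2$. A nonzero value of $f_j$ has at most $\Lambda$ prime divisors, so $P$ divides it with probability at most $s^{-2}$.

Let $Z(G,j)$ be the number of zeros of $f_j$ in $G$. A union bound over $G$, together with Lemma 5, gives

$$V(G,f_{j,P})\ge Z(G,j)\ \text{ always},\qquad \Pr[V(G,f_{j,P})\ne Z(G,j)]\le2/s. \tag{5}$$

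The first relation shows that no group containing a zero is filtered out, which proves correctness.

For each $j$, step 4 scans at most $k$ groups containing a zero. In expectation it scans at most $(2/s)\lceil n/s\rceil$ other groups. It therefore makes $O(ks+n/s)=O(n/s)$ evaluations in expectation.

To count, repeat steps 2 and 3 independently $\lceil3\log n\rceil$ times, and keep the minimum value for each pair $(G,j)$. By (5), all minima are correct except with probability $nm\cdot n^{-3}\le1/n$. Sum them over the groups. □

## 5 DISCUSSION

### 5.1 Algorithms and Guarantees

When $s<4$, a full scan meets every bound below, so the proofs assume $s\ge4$.

**Theorem 1 (integer incidences).** *Let $\mathcal D\subset\mathbb Z^d$ consist of $n$ points with $L$-bit coordinates. Given $m\le n$ integer hyperplanes, one can find a point on each hyperplane, or correctly report that it has none, in expected time $O^*(nm^{1-\gamma_d})$. Within the same time bound, the incidences of all hyperplanes can be counted with success probability at least $1-1/n$.*

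*Proof.* Put $s=\lfloor m^{\gamma_d}\rfloor$ and $f_j(x)=\langle x,q_j\rangle-b_j$. For a prime $P\le s^3$, write each coordinate of $x$ modulo $P$ in binary, using $\lceil3\log s\rceil$ digits $y_{i,e}$. Then

$$f_j(x)\equiv-b_j+\sum_{i,e}2^eq_{j,i}\,y_{i,e}\pmod P.$$

The functions are thus $(M,B)$-linear with $M=B=d\lceil3\log s\rceil$. Lemma 4(a) gives admissibility. Apply Lemma 6 with $k=1$. □

Next we consider an *additive code*. There are $M$ sub-codebooks, each containing $K$ vectors of $\mathbb Z^d$ with $L$-bit entries. Each point is given as a sum of one vector from each sub-codebook. Product, residual and additive quantization have this form. Points with equal codes are treated as distinct items.

**Lemma 7.** *If $(s,M,MK)$ is admissible and $k\le n/s^2$, then exact top-$k$ answers on an additive code can be found for $m$ hyperplanes in expected time $O^*(nm/s)$.*

*Proof.* Encode a point by the indicator vector $y\in\{0,1\}^{MK}$ of its sub-codewords. For each hyperplane, $z(x)=\langle x,q\rangle-b$ is an integer affine form in $y$. Its absolute value is at most $2^\Lambda$ for some integer $\Lambda=O^*(1)$. We describe the procedure for one hyperplane. All hyperplanes proceed in parallel and share the calls to Algorithm 2, with repeated functions filling any unused positions.

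*A slab test.* Given integers $v$ and $u\ge0$, we find a set of points satisfying $|z(x)-v|\le2u$. This set either has at least $k$ points or contains every point with $|z(x)-v|\le u$.

Put $\Delta=\max\{1,\lfloor u/(2M+2)\rfloor\}$. Divide every coefficient of $z-v$, including the constant term, by $\Delta$ and round down. Call the resulting form $f$. Since $M+1$ coefficients are active,

$$0\le z(x)-v-\Delta f(x)\le(M+1)(\Delta-1)\le u/2.$$

Let $J$ be the set of integers $\tau$ with $-3u/2\le\Delta\tau\le u$. It has $O(M)$ elements, because $u/\Delta\le4(M+1)$. If $|z(x)-v|\le u$, then $f(x)\in J$. Conversely, if $f(x)\in J$, then $|z(x)-v|\le2u$.

Run Algorithm 2 on $f-\tau$ for each $\tau\in J$, and take the union of the outputs. By Lemma 6, this union has the required properties.

*Locating the $k$th distance.* Let $w$ be the $k$th smallest value of $|z(x)|$. We maintain:

- integers $\alpha,\beta$ with $\alpha\le w\le\beta$;
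- the set $S=\{x:|z(x)|<\alpha\}$, which has fewer than $k$ points;
- a set $T$ of $k$ points with $|z(x)|\le\beta$.

Initially $\alpha=0$, $\beta=2^\Lambda$, $S$ is empty and $T$ is arbitrary.

While $\alpha<\beta$, put $u=\lfloor(\beta-\alpha)/3\rfloor$ and run the slab test at $v=\alpha$ and at $v=-\alpha$. Let $U$ be the union of $S$ and the two outputs. Every point of $U$ satisfies $|z(x)|\le\alpha+2u$.

If $|U|\ge k$, set $\beta=\alpha+2u$ and take $T$ from $U$. Otherwise both outputs have fewer than $k$ points, so $U$ contains every point with $|z(x)|\le\alpha+u$. Then $w\ge\alpha+u+1$. We raise $\alpha$ to this value and read the new $S$ from $U$.

Either update leaves at most two thirds of the gap $\beta-\alpha$. After $O(\Lambda)$ rounds, we have $\alpha=\beta=w$. All points of $T\setminus S$ then satisfy $|z(x)|=w$, and we return $S$ together with $k-|S|$ of them.

The procedure makes $O(M\Lambda)$ calls to Algorithm 2, which gives the time bound. □

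**Theorem 2 (short codes).** *Let $\mathcal D$ be an additive code with $M\le c\log m$, where $c\ge1$ and $K\ge2$. Put $s=\lfloor m^{\gamma_{c,K}}\rfloor$. For $k\le n/s^2$, exact top-$k$ answers for any $m\le n$ integer hyperplanes can be found in expected time $O^*(nm^{1-\gamma_{c,K}})$.*

*Proof.* If $M<\log s$, add sub-codebooks of zero vectors until $M=\lceil\log s\rceil$. Apply Lemmas 4(b) and 7. □

For points that are not already quantized, we follow the plan of MQH: quantize the data, and use the size of the quantization error to justify pruning. Let $w_i$ denote the $i$th smallest distance from the data to a given hyperplane.

**Theorem 3 (points in the unit ball).** *Let $\mathcal D$ consist of $n$ points in the unit ball with $L$-bit rational coordinates. Put $s=\lfloor m^{\gamma_d}\rfloor$ and let $k\le n/(4s^2)$. In expected time $O^*(nm/s)$, one can return $k$ points for each of $m\le n$ integer hyperplanes, with the following guarantees.*

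*(a) The $i$th returned distance is at most $w_i+s^{-3}$.*

*(b) Each answer is marked as certified or uncertified, and every certified answer is exact.*

*(c) The answer for $H$ is certified if no slab of width $s^{-3}$ parallel to $H$ contains more than $n/(8s^2)$ points.*

*Proof.* If $s<4\sqrt d$, scan the data and certify every answer. Otherwise put $\ell=\lceil4\log s\rceil$ and $\eta=s^{-3}/4$. Round each coordinate to a nearest multiple of $2^{-\ell}$ in $[-1,1)$. The quantized point $\hat x$ satisfies

$$\|x-\hat x\|\le\sqrt d\,s^{-4}\le\eta.$$

After a common scaling and translation, the quantized points form an additive code with $K=2$ and $M=d(\ell+1)\le6d\log s$. Lemmas 4(a) and 7 give, for each hyperplane, a set $A$ of $k'=\lfloor n/s^2\rfloor$ points with the smallest quantized distances. Note that $k'\ge n/(2s^2)\ge2k$. Return the $k$ points of $A$ with the smallest true distances.

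Quantization changes each distance by at most $\eta$. The $i$ points with the smallest quantized distances therefore have true distances at most $w_i+2\eta$. They belong to $A$, which proves (a).

Let $\hat w$ be the largest quantized distance in $A$, and let $w'$ be the $k$th returned distance. Certify the answer if $\hat w\ge w'+\eta$. This can be tested exactly by clearing denominators and squaring. In that case every point outside $A$ has true distance at least $\hat w-\eta\ge w'$, which proves (b).

If the answer is uncertified, every point of $A$ has true distance at most

$$\hat w+\eta<w'+2\eta\le w_k+4\eta.$$

Fewer than $k$ points have distance below $w_k$. Hence more than $k'/2$ points have distance in $[w_k,w_k+s^{-3}]$. They lie in two slabs of width $s^{-3}$ parallel to $H$. One of these slabs holds more than $k'/4\ge n/(8s^2)$ points, which proves (c). □

**Corollary 1 (smoothed data).** *In Theorem 3, suppose that the hyperplanes are fixed and the points are drawn independently, possibly from different distributions. Suppose also that each point falls in any given slab of width $s^{-3}$ with probability at most $1/(100s^2)$. Then exact top-$k$ answers for all hyperplanes can be found in expected time $O^*(nm/s)$.*

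*Proof.* Run the algorithm of Theorem 3, and scan the data for each uncertified query. The output is always exact.

Fix a query, and cover the unit ball by $2s^3$ consecutive slabs of width $s^{-3}$ parallel to it. If the query is uncertified, then by (c) one of these slabs holds more than $n/(16s^2)$ points. This threshold is at least six times the expected count. Chernoff's bound shows that this happens with probability at most

$$2s^3\,2^{-n/(16s^2)}\le1/s,$$

where we used $n\ge s^{10}$. The additional scans therefore take expected time $O^*(nm/s)$. □

For example, start from arbitrary points and move each one by an independent uniform vector from a ball of radius $\sigma\ge200\sqrt d/s$. Then round each point with error at most $s^{-3}/2$, and assume that the results stay in the unit ball. Before rounding, every one-dimensional marginal has density at most $\sqrt d/\sigma$. The hypothesis of Corollary 1 follows. In fixed dimension, a polynomially small perturbation is thus enough.

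### 5.2 Complexity Analysis

The source of the exponent can be read from Lemma 4. To save a factor $s$, it suffices to keep $O(\log s)$ bits of each coordinate. These are residues in Theorem 1 and leading digits in Theorem 3. Tabulating all such codes would cost $s^{\Theta(d)}$, which permits only $s=n^{O(1/d)}$. The filter instead has degree $O(\sqrt d\log s)$ and $s^{O(\sqrt d\log d)}$ monomials. This permits $s=n^{\Omega(1/(\sqrt d\log d))}$.

Take $m=n$ and $L=\mathrm{polylog}\,n$. For fixed $d$, Theorem 1 and Corollary 1 improve the partition-tree exponent whenever $\gamma_d>2/(d+1)$. With our unoptimized constants, this holds for all $d\ge10^{12}$.

The dimension may also grow with $n$. At $d=\Theta(\log n)$, the classical factor $n^{2/(d+1)}$ is a constant, whereas our algorithms save a factor $2^{\Omega(\sqrt{\log n}/\log\log n)}$. For fixed $c$ and $K$, Theorem 2 saves a polynomial factor in any polylogarithmic dimension.

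### 5.3 Limitations

The matrix product needs many queries at once, so the method does not provide an index for single queries. The constants also rule out practical use in the present form, and we report no experiments.

Theorem 1 uses integrality: reduction modulo a prime preserves equality, but it does not preserve order. This is why our exact nearest-point results need short codes or a condition on thin slabs. Theorem 2 finds the nearest quantized points, which need not be the nearest points before quantization.

## 6 CONCLUSION

Unbiased quantization of a query at many levels turns a modular hyperplane test into a low-degree filter with no false negatives. For batches of queries, this improves the saving in the exponent from $\Theta(1/d)$ to $\Omega(1/(\sqrt d\log d))$, both for integer incidences and for exact P2HNNS on smoothed data. It also gives truly subquadratic exact search on additive codes with logarithmically many sub-codebooks of constant size. Whether the same saving holds for exact P2HNNS on arbitrary real points remains open.
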